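\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wht}{\widehat}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\uT}{\underline{T}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A nullspace-free regularization of the shift-invert Lanczos method\\
for the buckling eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shift-invert Lanczos method for $Kx=\lambda K_Gx$, where $K$ is
symmetric positive semi-definite, $K_G$ is symmetric, and the two matrices may
have a common nullspace. In the semi-inner product of $K$, the Lanczos vectors
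can grow exponentially. Lin, Xie, Grimes and Bai stopped this growth by a
low-rank update of $K$, assuming that the pencil is simultaneously
diagonalizable and that bases of the nullspaces are known. We regularize the
inner product with neither assumption. For a run of at most $k$ steps, we append
to the shift-invert operator a fixed diagonal matrix of order $k+1$ with spectrum
in $[0,\delta]$, $0<\delta\le1$. This interval contains no transformed
eigenvalue that has the sign of the shift $\sigma$. The enlarged operator is
symmetric in an inner product that is positive definite on its Krylov subspace.
The Lanczos basis has norm $O(\|v\|+\gamma k^2/\delta)$, where $v$ is the
$K$-normalized starting vector and $\gamma=\|(K-\sigma K_G)^\dagger K^{1/2}\|$.
In the worst case, the order $k^2/\delta$ is optimal among symmetric three-term
recurrences in the shift-invert operator whose Ritz values stay in $[0,\delta]$
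whenever its spectrum does. Under a local rounding error model, with errors
below explicit thresholds, each computed vector obeys the same bound up to a
factor $O(\sqrt k)$, even if orthogonality is lost.

\medskip
{\bf Keywords:} buckling analysis, Lanczos method, semi-definite inner product,
singular pencil, rounding errors

{\bf Mathematics Subject Classifications}: 65F15, 65G50, 15A22
\end{abstract}

\section{Introduction}

The subject of this paper is the buckling eigenvalue problem
\begin{equation}\label{eq:prob}
Kx=\lambda K_Gx
\end{equation}
with real symmetric $n\times n$ matrices. The stiffness matrix $K\ne0$ is
positive semi-definite, and the geometric stiffness matrix $K_G$ may be
indefinite. If the common nullspace $\mc Z_c=\mc N(K)\cap\mc N(K_G)$ is
non-trivial, the pencil is singular. Given a real shift $\sigma\neq0$, we want a
few finite eigenvalues that are near $\sigma$ and have the sign of $\sigma$,
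together with eigenvectors, which are determined modulo $\mc Z_c$. Eigenvalues
of the other sign are found with a second shift.

For a regular pencil, the usual solver is the Lanczos method for
$(K-\sigma K_G)^{-1}K$ in the inner product of $K$ \cite{ER,GLS,NPEJ}. When $K$
is singular, this inner product does not measure components in $\mc N(K)$, and
they can grow rapidly. Purification and implicit restarts were proposed as
remedies in \cite{NPEJ,MS,Mee}. G.~W.~Stewart \cite{Ste} analyzed the source of
the growth and the damage it does. An experiment in \cite[Example~1]{LXGB} shows
the growth continuing after an implicit restart.

The closest result to ours is due to Lin, Xie, Grimes and Bai
\cite[Theorem~3]{LXGB}. Let $[Z_N\ Z_C]$ be a basis of $\mc N(K)$ in which $Z_C$
spans $\mc Z_c$, and let $H_N$ and $H_C$ be positive definite. They proved that
\begin{equation}\label{eq:M}
M=K+(K_GZ_N)H_N(K_GZ_N)^T+Z_CH_CZ_C^T
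\end{equation}
is positive definite, and that $C=(K-\sigma K_G)^\dagger K$ is symmetric in the
inner product of $M$. Their theorem has two restrictions.
\begin{enumerate}
\item The pencil must be simultaneously diagonalizable. Otherwise $C$ can have
a Jordan block, and then no positive definite matrix symmetrizes it. Near such a
pencil the $M$-orthonormal Lanczos vectors can be arbitrarily large, whatever
$H_N$ and $H_C$ are (Example~\ref{ex:jordan}).
\item The bases $Z_N$ and $Z_C$ must be available. In particular, the dimensions
of two nullspaces have to be decided.
\end{enumerate}
Later work takes other routes. Hochstenbach, Mehl and Plestenjak \cite{HMP} turn
singular Hermitian pencils into regular ones while preserving their structure.
Meerbergen and Wang \cite{MW} combine a rank-detecting LU factorization with the
Arnoldi method. M.~Stewart \cite{MSte} analyzes a dense spectral transformation
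method that factors the semi-definite matrix. We know of no earlier Lanczos
method for \eqref{eq:prob} that has a polynomial bound on its vectors and uses
neither a nullspace basis nor a factorization of $K$.

In this paper we remove both restrictions. We fix a maximal number of steps $k$
and a number $0<\delta\le1$, and append $k+1$ coordinates to the Lanczos
vectors. On these coordinates the operator is a diagonal matrix, independent of
the pencil, whose entries are Chebyshev points of $[0,\delta]$. The main result,
Theorem~\ref{thm:main}, says that the enlarged operator is symmetric in an inner
product that is positive definite on its Krylov subspace. The Lanczos basis then
satisfies
\[
\|V_{k+1}\|\le\sqrt2\,\|v\|+11\gamma k^2/\delta,
\qquad \gamma=\|(K-\sigma K_G)^\dagger K^{1/2}\|,
\]
for any starting vector with $v^TKv=1$ and any shift $\sigma\ne0$ that is not an
eigenvalue. Definiteness is claimed only on the Krylov subspace; by the first
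item above, it is impossible in general on the whole space.
Theorem~\ref{thm:lower} shows that $k^2/\delta$ is the optimal order for
symmetric three-term recurrences in $C$ that create no Ritz values outside
$[0,\delta]$. Since the growth is usually started by rounding errors, we also
prove a polynomial bound for the computed vectors, under a local error model
with sufficiently small errors (Theorem~\ref{thm:fp}).

Several ideas behind the proofs come from earlier work. The symmetric form of
the spectral transformation goes back to Ericsson and Ruhe \cite{ER}. Greenbaum
\cite{Gre} modeled finite precision Lanczos by a larger matrix with additional
eigenvalues; here an enlargement is part of the algorithm. Chen and Trogdon
\cite{CT} derived stability from the polynomial growth of orthogonal polynomials
when the spectral measure of the data is spread over an interval. Tracking local
errors through polynomial identities follows Druskin and Knizhnerman \cite{DK}.

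Section~\ref{sec:theory} constructs the regularization and proves its
optimality. Section~\ref{sec:method} gives the algorithm and explains how to
apply the operator without $Z_C$. Rounding errors are treated in
\S\ref{sec:fp}. Two exactly solvable examples follow in \S\ref{sec:ex}, and
\S\ref{sec:end} concludes.

We write $\|\cdot\|$ for the $2$-norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\|x\|_H=(x^THx)^{1/2}$ for positive semi-definite $H$. The range, nullspace,
spectrum and pseudo-inverse of $A$ are $\mc R(A)$, $\mc N(A)$, $\Lambda(A)$ and
$A^\dagger$. The vector $[x;y]$ has $x$ stacked on $y$, $e_j$ is the $j$th unit
vector, and $\ee=2.718\ldots$. The span of $u,Au,\ldots,A^{j-1}u$ is
$\mc K_j(A,u)$, and $\mc T_j$ is the Chebyshev polynomial of degree $j$.

\section{Theory}\label{sec:theory}

\subsection{Generalized buckling spectral transformation}

Put $S=K-\sigma K_G$. We assume throughout that $\sigma$ is not an eigenvalue,
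in the sense that $\mc N(S)=\mc Z_c$. This excludes only finitely many shifts.
Indeed, $Kx=\mathrm{i}K_Gx$ forces $x^*Kx=0$ and hence $Kx=K_Gx=0$, so the
pencil is regular on $\mc Z_c^\perp$. The assumption gives
\begin{equation}\label{eq:range}
\mc R(K^{1/2})=\mc R(K)\subset\mc Z_c^\perp=\mc R(S),
\qquad SS^\dagger K=K .
\end{equation}
We first note that the eigenvalue correspondence of \cite[Theorem~2]{LXGB} needs
no canonical form.

\begin{lemma}\label{lem:spec}
Let $\mu\ne0,1$, $\lambda=\sigma\mu/(\mu-1)$ and $x\neq0$. Then
$S^\dagger Kx=\mu x$ if and only if $Kx=\lambda K_Gx$ and $x\in\mc Z_c^\perp$.
For real $\mu$, the number $\lambda$ has the sign of $\sigma$ if and only if
$\mu\notin[0,1]$.
\end{lemma}
\begin{proof}
By \eqref{eq:range}, $S^\dagger Kx=\mu x$ is equivalent to $Kx=\mu Sx$ and
$x\in\mc R(S)$. Now use
\begin{equation}\label{eq:moeb}
K-\mu S=(1-\mu)(K-\lambda K_G).
\end{equation}
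The last claim follows from $\lambda/\sigma=\mu/(\mu-1)$.
\end{proof}

Thus $[0,1]$ contains no wanted eigenvalue, and we are free to place artificial
ones there. It is useful to allow approximations of $S^\dagger$. For any real
symmetric matrix $X$, define
\begin{equation}\label{eq:C}
C=XK,\qquad A=K^{1/2}XK^{1/2},\qquad \gamma=\|XK^{1/2}\| .
\end{equation}
The matrix $A$ is symmetric, has the same eigenvalues as $C$, and satisfies
$K^{1/2}C=AK^{1/2}$. The main case is $X=S^\dagger$. The square root $K^{1/2}$
is used only in the analysis.

\subsection{Regularization of the inner product}

Fix $k\ge1$ and $0<\delta\le1$, and let
\begin{equation}\label{eq:nodes}
t_i=\delta\sin^2\frac{i\pi}{2k}\quad(0\le i\le k),\qquad
s=\sum_{i=1}^k\frac1{t_i}=\frac{2k^2+1}{3\delta}\le\frac{k^2}{\delta}.
\end{equation}
The value of $s$ follows from the classical identity
$\sum_{i=1}^{N-1}\csc^2(i\pi/N)=(N^2-1)/3$ with $N=2k$. The weights
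\[
\omega_0=\frac12,\qquad \omega_i=\frac1{2st_i}\quad(1\le i\le k)
\]
are positive and sum to one. Set $D=\diag(t_0,\ldots,t_k)$,
$w=[\sqrt{\omega_0};\ldots;\sqrt{\omega_k}]$, and
\begin{equation}\label{eq:hat}
\wht C=\begin{bmatrix}C&\\&D\end{bmatrix},\qquad
\wht M=\begin{bmatrix}K&\\&I_{k+1}\end{bmatrix}.
\end{equation}
The matrix $\wht M$ is still singular if $K$ is. The next theorem shows that
the Krylov subspace keeps away from its nullspace.

\begin{theorem}\label{thm:main}
Let $K$ be positive semi-definite, let $X$ be symmetric, and let $C$, $\gamma$,
$\wht C$, $\wht M$ be given by \eqref{eq:C} and \eqref{eq:hat}. Let $v^TKv=1$
and $u=[v;w]$. Then
\begin{itemize}
\item[(i)] $\wht M\wht C$ is symmetric;
\item[(ii)] $\mc K_{k+1}(\wht C,u)$ has dimension $k+1$, and $\wht M$ is
positive definite on it;
\item[(iii)] for every $\wht x=[x;y]\in\mc K_{k+1}(\wht C,u)$ with $x\in\R^n$,
and every matrix $L$ with $n$ columns,
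\begin{equation}\label{eq:mainL}
\|Lx\|\le\big(\sqrt2\,\|Lv\|+11s\,\|LXK^{1/2}\|\big)\,\|\wht x\|_{\wht M}.
\end{equation}
In particular,
$\|x\|\le(\sqrt2\,\|v\|+11\gamma k^2/\delta)\,\|\wht x\|_{\wht M}$.
\end{itemize}
\end{theorem}

The proof rests on a weighted inequality of Markov type. For a polynomial $p$,
write $\|p\|_\omega=\|p(D)w\|=(\sum_i\omega_ip(t_i)^2)^{1/2}$. Since
$\omega_0=1/2$ and $\omega_i\ge1/(2s\delta)\ge1/(2k^2)$ for all $i$, we have
\begin{equation}\label{eq:point}
|p(0)|\le\sqrt2\,\|p\|_\omega,\qquad
\max_i|p(t_i)|\le\sqrt2\,k\,\|p\|_\omega .
\end{equation}

\begin{lemma}\label{lem:markov}
Let $p$ be a real polynomial of degree at most $k$, and let
$q_i(t)=(p(t)-p(t_i))/(t-t_i)$. For every symmetric matrix $H$ and every unit
vector $y$,
\begin{align}
\|q_0(H)y\|&\le s\,\big(\|p(H)y\|+4\ee\,\|p\|_\omega\big),\label{eq:q0}\\
\|q_i(H)y\|&\le 2s\,\big(\|p(H)y\|+16k\,\|p\|_\omega\big),
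\qquad 0\le i\le k.\label{eq:qi}
\end{align}
\end{lemma}
\begin{proof}
Let $s_i=\sum_{l\ne i}|t_l-t_i|^{-1}$, so that $s_0=s$. We claim that for all
real $t$,
\begin{equation}\label{eq:max}
|q_i(t)|\le\max\Big\{s_i\big(|p(t)|+|p(t_i)|\big),\
2\ee\sum_{l\ne i}|q_i(t_l)|\Big\}.
\end{equation}
If $|t-t_i|\ge1/s_i$, the first term is an upper bound. Suppose that
$|t-t_i|<1/s_i$. As $q_i$ has degree less than $k$, it equals its interpolant
$\sum_{l\ne i}q_i(t_l)\ell_l$ at the $k$ points $t_l$, $l\ne i$. The Lagrange
polynomials are
\[
\ell_l(t)=\prod_{r\ne l,i}\frac{t-t_r}{t_l-t_r}
=-\frac{b_l}{b_i}\prod_{r\ne l,i}\Big(1+\frac{t-t_i}{t_i-t_r}\Big),
\qquad b_l=\prod_{r\ne l}\frac1{t_l-t_r}.
\]
The $t_l$ are the Chebyshev points of the second kind on $[0,\delta]$. Their
barycentric weights $b_l$ are therefore proportional to $(-1)^l$, with the first
and last halved \cite[\S5]{BT}. Hence $|b_l/b_i|\le2$ and
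$|\ell_l(t)|\le2\exp(s_i|t-t_i|)\le2\ee$. This proves \eqref{eq:max}.

For $i=0$, the choice of weights and the Cauchy--Schwarz inequality give
\[
\sum_{l=1}^k|q_0(t_l)|\le\sum_{l=1}^k\frac{|p(t_l)|+|p(0)|}{t_l}
=2s\sum_{l=0}^k\omega_l|p(t_l)|\le2s\|p\|_\omega .
\]
Together with \eqref{eq:point} and \eqref{eq:max}, this yields
\begin{equation}\label{eq:pw0}
|q_0(t)|\le s\big(|p(t)|+4\ee\|p\|_\omega\big).
\end{equation}
For general $i$, we have $|l-i|\le l+i\le2k-|l-i|$, and so
\[
|t_l-t_i|=\delta\,\sin\frac{(l+i)\pi}{2k}\,\sin\frac{|l-i|\pi}{2k}\ge t_{|l-i|}.
\]
Each value of $|l-i|$ occurs at most twice, so $s_i\le2s$. Also
$\sum_{l\ne i}|q_i(t_l)|\le2s_i\max_l|p(t_l)|$. Since $4\sqrt2\,\ee<16$,
\eqref{eq:point} and \eqref{eq:max} yield
\begin{equation}\label{eq:pwi}
|q_i(t)|\le2s\big(|p(t)|+16k\|p\|_\omega\big).
\end{equation}
Finally, expand $y$ in orthonormal eigenvectors of $H$. Apply \eqref{eq:pw0}
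and \eqref{eq:pwi} at each eigenvalue, and use the triangle inequality.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main}.}
Part (i) holds because $\wht M\wht C=\diag(KXK,D)$. Every vector of the Krylov
subspace has the form $\wht x=[p(C)v;\,p(D)w]$ with $\deg p\le k$, and
\begin{equation}\label{eq:norm}
\|\wht x\|_{\wht M}^2=\|p(A)K^{1/2}v\|^2+\|p\|_\omega^2 .
\end{equation}
If this is zero, then $p$ vanishes at $k+1$ distinct points, so $p=0$. This
proves (ii). For (iii), the identity $p(t)=p(0)+tq_0(t)$ gives
\[
x=p(0)v+XK\,q_0(C)v=p(0)v+XK^{1/2}\,q_0(A)K^{1/2}v .
\]
By \eqref{eq:point} and \eqref{eq:norm},
$|p(0)|\le\sqrt2\,\|\wht x\|_{\wht M}$. The vector $K^{1/2}v$ has unit norm, so
\eqref{eq:q0}, \eqref{eq:norm} and the Cauchy--Schwarz inequality give
\[
\|q_0(A)K^{1/2}v\|\le s\sqrt{1+16\ee^2}\,\|\wht x\|_{\wht M}
\le11s\,\|\wht x\|_{\wht M}.
\]
Multiplying the expression for $x$ by $L$ and taking norms proves
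\eqref{eq:mainL}. \hfill$\Box$

\begin{remark}\label{rem:L}
Theorem~\ref{thm:main} also recovers the control that \eqref{eq:M} provides. Let
$X=S^\dagger$ and write $M=K+L^TL$ with
\[
L=\begin{bmatrix}H_N^{1/2}(K_GZ_N)^T\\ H_C^{1/2}Z_C^T\end{bmatrix}.
\]
We have $Z_C^TS^\dagger=0$ and $K_GZ_N=-SZ_N/\sigma$. With \eqref{eq:range},
this gives $LS^\dagger K^{1/2}=0$. If the starting vector lies in $\mc R(C)$, as
in \cite{LXGB}, then $Lv=0$, and \eqref{eq:mainL} shows that $Lx=0$. Hence
$\|x\|_M\le\|\wht x\|_{\wht M}$, with no dependence on $k$. This holds for all
$H_N$ and $H_C$ at once, although $M$ is never formed.
\end{remark}

\subsection{Optimality of the bound}

A Lanczos process for $C$, in any inner product, produces a relation
\begin{equation}\label{eq:three}
C\,[v_1\ \ldots\ v_k]=V_{k+1}\uT_k,\qquad V_{k+1}=[v_1\ \ldots\ v_{k+1}],
\end{equation}
where $\uT_k$ consists of the first $k$ columns of a symmetric tridiagonal
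matrix $T_{k+1}$. The following theorem shows that some growth is unavoidable.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and $0<\delta\le1$ there are a singular pencil
\eqref{eq:prob}, a shift $\sigma$ and a vector $v$ with the following
properties, where $X=S^\dagger$.
\begin{itemize}
\item[(i)] $\|K\|=\gamma=\|v\|=\|v\|_K=1$, $\Lambda(C)\subset[0,\delta]$, and
$\mc K_{k+1}(C,v)$ has dimension $k+1$.
\item[(ii)] If \eqref{eq:three} holds, $v_1$ is a multiple of $v$, and
$\Lambda(T_{k+1})\subset[0,\delta]$, then
$\|V_{k+1}\|\ge\sqrt2\,k^2\|v_1\|/\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Phi$ be diagonal of order $k+1$ with distinct entries in
$[\delta/2,\delta)$. Take $\sigma=-1$ and
\begin{equation}\label{eq:hard}
K=\diag(1,0,0,I_{k+1}),\qquad
K_G=\diag\Big(\begin{bmatrix}0&1\\1&0\end{bmatrix},\,0,\,\Phi^{-1}-I_{k+1}\Big).
\end{equation}
Then $\mc N(S)=\mc Z_c$ is spanned by $e_3$, and
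\[
S^\dagger K^{1/2}=C=\diag\Big(\begin{bmatrix}0&0\\1&0\end{bmatrix},\,0,\,\Phi\Big).
\]
Let the first three entries of $v$ be $1/\sqrt2$, $0$, $0$, and let the others
equal $(2k+2)^{-1/2}$. This gives (i). For every polynomial $p$, the first two
entries of $p(C)v$ are $p(0)/\sqrt2$ and $p'(0)/\sqrt2$.

For $i<k$, the last entry of $T_{k+1}^ie_1$ is zero. By induction,
\eqref{eq:three} therefore implies $p(C)v_1=V_{k+1}p(T_{k+1})e_1$ whenever
$\deg p\le k$. Choose $p(t)=\mc T_k(1-2t/\delta)$. Then
$\|p(T_{k+1})e_1\|\le1$ and $|p'(0)|=2k^2/\delta$. Hence
$\|V_{k+1}\|\ge\|p(C)v_1\|\ge\sqrt2\,k^2\|v_1\|/\delta$.
\end{proof}

On this problem, the Lanczos process for $\wht C$ in the inner product of
$\wht M$ has its Ritz values in $[0,\delta]$ and starts from $v_1=v/\sqrt2$.
Theorem~\ref{thm:main} gives $\|V_{k+1}\|\le18k^2\|v_1\|/\delta$, which is within
a factor $13$ of the lower bound. Theorem~\ref{thm:lower} does not cover methods
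that alter $C$, for example by projecting out a known nullspace.

\section{Shift-invert Lanczos method}\label{sec:method}

\subsection{The regularized method}

Algorithm~\ref{alg} is the Lanczos method for $\wht C$ in the inner product of
$\wht M$. It differs from the method in the $K$-inner product only in that its
vectors have $k+1$ more entries. We write $u_j=[v_j;w_j]$, and $U_j$, $V_j$,
$W_j$ for the matrices of the first $j$ such vectors. The tridiagonal matrix
$T_j$ has diagonal $\alpha_1,\ldots,\alpha_j$ and off-diagonal
$\beta_1,\ldots,\beta_{j-1}$, and $\uT_j$ is $T_j$ with the row $\beta_je_j^T$
appended.

\begin{algorithm}
\caption{Nullspace-free shift-invert Lanczos method for \eqref{eq:prob}}\label{alg}
\begin{algorithmic}[1]
\STATE{choose $k$, $\delta$ and $v$ with $v^TKv=1$; form $D$ and $w$}
\STATE{$u_1\leftarrow[v;w]/\sqrt2$,\quad $u_0\leftarrow0$,\quad $\beta_0\leftarrow0$}
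\FOR{$j=1,\ldots,k$}
\STATE{$r\leftarrow[Cv_j;\,Dw_j]-\beta_{j-1}u_{j-1}$}
\STATE{$\alpha_j\leftarrow u_j^T\wht Mr$,\quad $r\leftarrow r-\alpha_ju_j$}
\STATE{optionally, re-orthogonalize $r$ against $U_j$ with respect to $\wht M$}
\STATE{$\beta_j\leftarrow(r^T\wht Mr)^{1/2}$,\quad $u_{j+1}\leftarrow r/\beta_j$}
\STATE{for the eigenpairs $(\theta,z)$ of $T_j$ with $\theta\notin[0,1]$ and $\|z\|=1$, test $\beta_j|e_j^Tz|$}
\ENDFOR
\STATE{return $\big(\sigma\theta/(\theta-1),\,V_jz\big)$ for the converged pairs}
\end{algorithmic}
\end{algorithm}

In exact arithmetic, Theorem~\ref{thm:main} shows that all $\beta_j$ are
positive, that $U_{k+1}^T\wht MU_{k+1}=I$, and that
$\|V_{k+1}\|\le\sqrt2\|v\|+11\gamma s$. The matrix $T_j$ is the Lanczos matrix of
the symmetric matrix $\wht A=\diag(A,D)$ for the starting vector
$[K^{1/2}v;w]/\sqrt2$. Thus the classical convergence theory
\cite[Chapter~12]{Par} applies to it.

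\begin{remark}\label{rem:conv}
The effect of $D$ on convergence is easily quantified. Let
$\mu\in\Lambda(A)\setminus[0,\delta]$ have the spectral projector $P$, and
suppose that $a=\|PK^{1/2}v\|>0$. Then $x=XK^{1/2}PK^{1/2}v/(\mu a)$ satisfies
$Cx=\mu x$ and $K^{1/2}x=PK^{1/2}v/a$. For every polynomial $p$ with $p(\mu)=1$,
expansion in eigenvectors of $\wht A$ gives
\[
\big\|[x;0]-a^{-1}p(\wht C)u\big\|_{\wht M}\le\frac{\sqrt2}{a}\,
\max\big\{|p(t)|:\ t\in(\Lambda(A)\setminus\{\mu\})\cup[0,\delta]\big\}.
\]
If $K$ is singular, then $0\in\Lambda(A)$. If $A$ also has an eigenvalue other
than $\mu$ that is at least $\delta$, the convex hull of
$\Lambda(A)\setminus\{\mu\}$ already contains $[0,\delta]$. In that case the
usual Chebyshev rate for an extreme eigenvalue $\mu$ is unchanged. Faster
convergence that comes from gaps in the spectrum inside $[0,\delta]$ may be lost.
\end{remark}

\subsection{The matrix-vector product}\label{sec:mv}

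Theorem~\ref{thm:main} holds for every symmetric $X$, which leaves a choice in
line 4 of Algorithm~\ref{alg}.

\paragraph{Method 1.} Take $X=S^\dagger$. Then $Cv$ is the minimum norm solution
of the consistent system $Sx=Kv$. If $Z_C$ happens to be known, this system can
be solved as in \cite[\S3.2]{LXGB}.

\paragraph{Method 2.} Take $X=S_\tau^{-1}$, where $S_\tau=S+\tau I$ and $\tau>0$
is small. This familiar device needs one symmetric factorization and no
nullspace basis. The matrix $S_\tau$ may be very ill-conditioned, but the next
lemma shows that $\gamma$ and $A$ are hardly affected.

\begin{lemma}\label{lem:tau}
Let $\gamma_0=\|S^\dagger K^{1/2}\|$ and $0<\tau\le1/(2\|S^\dagger\|)$. Then
$X=S_\tau^{-1}$ exists, and
\[
\|X\|\le1/\tau,\qquad \gamma\le2\gamma_0,\qquad
\|A-K^{1/2}S^\dagger K^{1/2}\|\le2\tau\gamma_0^2 .
\]
\end{lemma}
\begin{proof}
Every non-zero eigenvalue $\nu$ of $S$ has $|\nu|\ge2\tau$, and so
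$|\nu+\tau|\ge|\nu|/2\ge\tau$. Hence $\|X\|\le1/\tau$ and $\|XS\|\le2$. By
\eqref{eq:range},
\[
XK^{1/2}=(XS)S^\dagger K^{1/2}=S^\dagger K^{1/2}-\tau XS^\dagger K^{1/2}.
\]
The first equality gives $\gamma\le2\gamma_0$. Multiplying the second by
$K^{1/2}$ on the left bounds the last norm by $\tau\gamma\gamma_0$.
\end{proof}

We set $\tau=0$ for Method 1. Then $S_\tau C=K$ for both methods.

\section{Rounding errors}\label{sec:fp}

In this section we scale $K$ and $K_G$ by a common factor so that $\|K\|=1$.
The symbols $u_j$, $\alpha_j$, $\beta_j$ now denote computed quantities. We use
a local error model of the kind introduced by Paige \cite{Pai}, except that the
errors are proportional to the $2$-norms of the vectors, which are not yet known
to be bounded. For $m\le k$ steps with $\beta_1,\ldots,\beta_m>0$, assume that
\begin{align}
Cv_j&=\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}+f_j,
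&\|f_j\|&\le\varepsilon\max_{i\le j}\|v_i\|,\label{eq:f}\\
Dw_j&=\beta_{j-1}w_{j-1}+\alpha_jw_j+\beta_jw_{j+1}+g_j,
&\|g_j\|&\le\varepsilon\max_{i\le j}\|w_i\|,\label{eq:g}
\end{align}
for $1\le j\le m$, and that
\begin{equation}\label{eq:n}
\|u_j\|_{\wht M}^2\le1+\varepsilon'\|u_j\|^2\quad(1\le j\le m+1),
\qquad w_1\ge w/2\ \text{ entrywise}.
\end{equation}
Let $F_j=[f_1\ \ldots\ f_j]$ and $G_j=[g_1\ \ldots\ g_j]$.

In floating point arithmetic, $\varepsilon'$ accounts for the evaluation of one
quadratic form and the normalization. The number $\varepsilon$ accounts for the
error in the product $Cv_j$, and for the vector updates, which contribute a small
multiple of the unit roundoff times $1+\gamma+\max_j(|\alpha_j|+\beta_j)$. If
re-orthogonalization subtracts a vector $U_jh$, it adds the computable amount
$\|h\|_1$ to $\varepsilon$. The model makes no assumption about orthogonality.

\begin{theorem}\label{thm:fp}
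Assume \eqref{eq:f}--\eqref{eq:n}, and put $B=15\|v_1\|+150\sqrt k\,s\gamma$. If
\begin{equation}\label{eq:thr}
\varepsilon\le\frac1{200k^{3/2}s}\qquad\text{and}\qquad
\varepsilon'\le\frac1{B^2+2},
\end{equation}
then $\|v_j\|\le B$ and $\|u_j\|_{\wht M}\le\sqrt2$ for $j\le m+1$, and
$\beta_j\ge1/(66s)$ for $1\le j\le m$. Moreover, for every matrix $L$ with
$LC=0$,
\begin{equation}\label{eq:fpL}
\|Lv_j\|\le9\|Lv_1\|+66\sqrt k\,s\,\varepsilon B\,\|L\|,\qquad j\le m+1 .
\end{equation}
\end{theorem}

With $L$ as in Remark~\ref{rem:L}, inequality \eqref{eq:fpL} says that the
components penalized in \eqref{eq:M} stay within a polynomial factor of the
local errors, provided that they start at that level. For the proof we need the
following lemma. It shows that the short vectors $w_j$ control how errors
propagate in the long vectors $v_j$.

\begin{lemma}\label{lem:rep}
Let $1\le j\le k$ and $\beta_1,\ldots,\beta_j>0$. Suppose that
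\[
CV_j=V_{j+1}\uT_j+F_j,\qquad DW_j=W_{j+1}\uT_j+G_j,
\]
with $w_1\ge w/2$ and $\|G_j\|_F\le1/(128ks)$. Let
$\rho\ge\max\{1,\|w_{j+1}\|\}$. Then there are $a\in\R$ and $d\in\R^j$ such that
\[
v_{j+1}=av_1+(CV_j-F_j)d,\qquad |a|\le6\rho,\qquad \|d\|\le46s\rho,
\qquad e_j^Td=1/\beta_j .
\]
\end{lemma}
\begin{proof}
Extend $\uT_j$ to a symmetric tridiagonal matrix $T$ of order $j+1$, with last
diagonal entry zero. Since the $\beta_i$ are non-zero, there is a polynomial $p$
of degree $j$ with $p(T)e_1=e_{j+1}$. The polynomials $q_i$ of
Lemma~\ref{lem:markov} have degree $j-1$, so $q_i(T)e_1=[d_i;0]$ with
$d_i\in\R^j$. From $p(t)=p(t_i)+(t-t_i)q_i(t)$ we obtain
\begin{equation}\label{eq:id}
e_{j+1}=p(t_i)e_1+\uT_jd_i-t_i[d_i;0],\qquad 0\le i\le k .
\end{equation}
Multiplication by $W_{j+1}$ gives
\[
w_{j+1}=p(t_i)w_1+(D-t_iI)W_jd_i-G_jd_i .
\]
Index the rows by $0,\ldots,k$. Row $i$ of $D-t_iI$ is zero, and therefore
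\[
\tfrac12\sqrt{\omega_i}\,|p(t_i)|\le|(w_{j+1})_i|+|(G_jd_i)_i| .
\]
Take the $2$-norm over $i$, and apply \eqref{eq:qi} with $H=T$ and $y=e_1$:
\[
\tfrac12\|p\|_\omega\le\rho+\|G_j\|_F\max_i\|d_i\|
\le\rho+\frac{2s\,(1+16k\|p\|_\omega)}{128ks}
\le\rho+\frac1{64}+\frac14\|p\|_\omega .
\]
Thus $\|p\|_\omega\le65\rho/16$. Put $a=p(0)$ and $d=d_0$. Then \eqref{eq:point}
gives $|a|\le6\rho$, and \eqref{eq:q0} gives
$\|d\|\le s(1+65\ee\rho/4)\le46s\rho$. For $i=0$, equation \eqref{eq:id} reads
$e_{j+1}=ae_1+\uT_jd$. Its last row is $1=\beta_je_j^Td$, and multiplying it by
$V_{j+1}$ gives the formula for $v_{j+1}$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:fp}.}
Let $\rho_j=\max\{1,\|u_j\|_{\wht M}\}$, so that $\|w_j\|\le\rho_j$. We show by
induction that
\begin{equation}\label{eq:ind}
\|v_j\|\le\rho_jB/\sqrt2 .
\end{equation}
Note first that \eqref{eq:ind} implies $\|u_j\|^2\le\rho_j^2(B^2+2)/2$. By
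\eqref{eq:n} and \eqref{eq:thr} we then have $\rho_j^2\le1+\rho_j^2/2$. Hence
$\rho_j\le\sqrt2$ and $\|v_j\|\le B$.

Inequality \eqref{eq:ind} is clear for $j=1$. Suppose that it holds for the
indices $1,\ldots,j$, where $j\le m$. Then
\[
\|G_j\|_F\le\varepsilon\sqrt{2k}\le\frac1{128ks},\qquad
\|F_j\|\le\varepsilon\sqrt k\,B,\qquad
\|CV_j\|\le\gamma\|K^{1/2}V_j\|\le\gamma\sqrt{2k}.
\]
Lemma~\ref{lem:rep} with $\rho=\rho_{j+1}$ gives
\[
\|v_{j+1}\|\le\rho_{j+1}\big(6\|v_1\|+66\sqrt k\,s\gamma
+46\sqrt k\,s\varepsilon B\big)\le\rho_{j+1}(0.44+0.23)B .
\]
Since $0.67<1/\sqrt2$, the induction is complete. The lemma also gives
$1/\beta_j\le\|d\|\le46\sqrt2\,s\le66s$. If $LC=0$, it gives
$Lv_{j+1}=aLv_1-LF_jd$ with $|a|\le6\sqrt2\le9$, and \eqref{eq:fpL} follows.
\hfill$\Box$

\begin{remark}
Under \eqref{eq:thr} the algorithm cannot break down in line 7. Suppose that the
first $j-1$ steps satisfy the model, and that the vector $r$ of step $j\le k$
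satisfies \eqref{eq:f} and \eqref{eq:g} in place of $\beta_ju_{j+1}$. For any
$\beta>\|r\|_{\wht M}$, the choice $\beta_j=\beta$, $u_{j+1}=r/\beta$ satisfies
the model with $\rho_{j+1}=1$. The proof above gives $\beta\ge1/(46s)$ and
$\|r\|^2\le\beta^2(B^2+2)/2$. Letting $\beta$ decrease to $\|r\|_{\wht M}$, we
find $r^T\wht Mr>0$ and $\varepsilon'\|r\|^2\le r^T\wht Mr/2$. An error of at
most $\varepsilon'\|r\|^2$ therefore leaves $r^T\wht Mr$ positive.
\end{remark}

It remains to see that bounded vectors lead to accurate eigenpairs. We measure
accuracy by the relative residual
\[
\eta(\lambda,x)=\frac{\|Kx-\lambda K_Gx\|}{(\|K\|+|\lambda|\,\|K_G\|)\,\|x\|},
\]
and put $\kappa=1+|\sigma|\,\|K_G\|$, so that $\|S\|\le\kappa$.

\begin{theorem}\label{thm:res}
Let $X$ be given by Method 1 or 2, and let the hypotheses of
Theorem~\ref{thm:fp} hold. Let $T_jz=\theta z$ with $j\le m$, $\|z\|=1$ and
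$\theta\notin[0,1]$. Put $\Delta=\min\{|\theta|,|\theta-1|\}$ and
$\xi=\beta_j|e_j^Tz|$, and suppose that
\[
\|U_jz\|_{\wht M}^2\ge1/2\qquad\text{and}\qquad
\xi+\varepsilon\sqrt k\le\Delta/3 .
\]
Then $x=V_jz$ and $\lambda=\sigma\theta/(\theta-1)$ satisfy $\|x\|_K\ge1/2$ and
\begin{equation}\label{eq:eta}
\eta(\lambda,x)\le
\frac{2(\kappa+\tau)B\,\xi+|\theta|\tau+2\|S_\tau F_j\|}{\Delta\,\kappa}.
\end{equation}
The same bound holds for the orthogonal projection of $x$ onto $\mc Z_c^\perp$.
\end{theorem}
\begin{proof}
By \eqref{eq:g}, $(D-\theta I)W_jz=\beta_j(e_j^Tz)w_{j+1}+G_jz$. The distance
from $\theta$ to $\Lambda(D)$ is at least $\Delta$, so
\[
\|W_jz\|\le\sqrt2\,(\xi+\varepsilon\sqrt k)/\Delta\le\sqrt2/3 .
\]
Hence $\|x\|^2\ge\|x\|_K^2\ge1/2-2/9>1/4$. By \eqref{eq:f},
$(C-\theta I)x=\beta_j(e_j^Tz)v_{j+1}+F_jz$. Multiply by $S_\tau$, and use
$S_\tau C=K$ and \eqref{eq:moeb}:
\[
(1-\theta)(K-\lambda K_G)x=\theta\tau x+\beta_j(e_j^Tz)S_\tau v_{j+1}+S_\tau F_jz .
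\]
Now \eqref{eq:eta} follows from $\|v_{j+1}\|\le B$ and
\[
|1-\theta|\,(1+|\lambda|\,\|K_G\|)=|1-\theta|+|\theta\sigma|\,\|K_G\|
\ge\Delta\kappa .
\]
The orthogonal projector onto $\mc Z_c^\perp$ commutes with $K$ and $K_G$ and
preserves $\|x\|_K$. Applying it to the residual equation proves the last claim.
\end{proof}

The hypothesis on $U_jz$ holds whenever $\|U_j^T\wht MU_j-I\|\le1/2$, which is
what re-orthogonalization is meant to maintain.

\begin{remark}
Theorems~\ref{thm:fp} and \ref{thm:res} tolerate the ill-conditioning in
Method 2. Suppose that the computed solution of $S_\tau x=Kv_j$ has a residual
of norm at most $\varepsilon_s\|v_j\|$. Suppose also that all other operations
contribute at most $\varepsilon_0$ to $\varepsilon$. By Lemma~\ref{lem:tau} and
Theorem~\ref{thm:fp},
\[
\varepsilon\le\varepsilon_s/\tau+\varepsilon_0
\qquad\text{and, under \eqref{eq:thr},}\qquad
\|S_\tau F_j\|\le\sqrt k\,B\big(\varepsilon_s+(\kappa+\tau)\varepsilon_0\big).
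\]
Take $\tau=400k^{3/2}s\,\varepsilon_s$. If $\tau\le1/(2\|S^\dagger\|)$ and
$\varepsilon_0\le1/(400k^{3/2}s)$, then the first condition in \eqref{eq:thr}
holds, and $B$ is bounded independently of $\tau$. The last two terms in
\eqref{eq:eta} are then of first order in $\varepsilon_s$ and $\varepsilon_0$,
with coefficients that are polynomial in $k$. In this form the method uses
neither $Z_N$ nor $Z_C$.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples compare the three inner products in exact arithmetic,
with $X=S^\dagger$.

\begin{example}\label{ex:jordan}
Let $|h|\le1/2$, $\sigma=-1$ and
\[
K=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix},\quad
K_G=\begin{bmatrix}0&1&0\\1&h&0\\0&0&0\end{bmatrix},\quad\text{so that}\quad
C=\frac1{1-h}\begin{bmatrix}-h&0&0\\1&0&0\\0&0&0\end{bmatrix}.
\]
For $h=0$, the matrix $C$ is nilpotent and non-zero. It is therefore not
symmetric in any positive definite inner product.

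For $h\ne0$, the hypotheses of \cite[Theorem~3]{LXGB} hold with $Z_N=e_2$ and
$Z_C=e_3$. The vector $x=[h;-1;0]$ is orthogonal to $K_GZ_N$ and to $Z_C$, so
$\|x\|_M=|h|$ for every choice of $H_N$ and $H_C$. It lies in $\mc K_2(C,e_1)$,
and $\|x\|\ge1$. Hence the Lanczos method in the $M$-inner product, started from
$e_1$, has $\|V_2\|\ge1/|h|$. In contrast,
$\gamma=\sqrt{1+h^2}/(1-h)\le\sqrt5$. From the same starting vector,
Algorithm~\ref{alg} has $\|V_{k+1}\|\le\sqrt2+25k^2/\delta$ for all $|h|\le1/2$,
including $h=0$.
\end{example}

\begin{example}
Take the pencil \eqref{eq:hard} and the vector $v$ from the proof of
Theorem~\ref{thm:lower}, with $\delta=1$. Here $C$ has a Jordan block, so no
positive definite $M$ is available. In the $K$-inner product, the Lanczos method
produces a $K$-orthonormal basis $V_{k+1}$ of $\mc K_{k+1}(C,v)$. For
$p(t)=t\,\mc T_{k-1}(3-4t)$ we have $\|p(C)v\|_K\le1$, while the second entry of
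$p(C)v$ is $\mc T_{k-1}(3)/\sqrt2$. Therefore
\[
\|V_{k+1}\|\ge(3+\sqrt8)^{k-1}/\sqrt8 .
\]
For $k=30$ this exceeds $10^{21}$. For Algorithm~\ref{alg},
Theorem~\ref{thm:main} gives $\|V_{31}\|\le\sqrt2+11s<6700$.
\end{example}

\section{Concluding remark}\label{sec:end}

A fixed diagonal block of order $k+1$ regularizes the semi-inner product of $K$
for $k$ Lanczos steps, without diagonalizability and without nullspace bases.
The resulting bound has the optimal order in the sense of
Theorem~\ref{thm:lower}, and a polynomial bound survives small local errors. The
price is that $k$ is fixed in advance and that Ritz values in $[0,\delta]$ must
be discarded. The thresholds \eqref{eq:thr} are worst-case sufficient
conditions, and we have not optimized them. We have not treated block or
restarted variants, and we report no numerical experiments.

\end{document}
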